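# A Short Proof of Logarithmic Regret for High-dimensional Linear Bandits with Knapsacks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit contextual bandits with knapsacks (CBwK) under a sparse linear model with $d$ features, $K$ arms, $m$ resources and sparsity $s_0$. Ma, Xia and Jiang showed that online hard thresholding with dual resolving has regret $O(s_0^2m^2\log(mKdT)\log T)$. We give a short, self-contained proof for the same algorithm. It consists of scalar concentration inequalities and one deterministic induction. It needs no VC theory, no chaining and no sensitivity analysis of the dual program. The proof also removes the non-degeneracy assumption and improves the bound to $O\big((s_0^2\log(mKdT)+m\log T)\log T\big)$. As a by-product, a single argument gives the $T^{2/3}$ and $\sqrt T$ rates of the mirror-descent version of the algorithm.

## 1. Introduction

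In bandits with knapsacks (Badanidiyuru et al., 2013), a decision maker learns which actions are profitable while spending a fixed stock of resources. When rewards and consumptions are linear in a feature vector, confidence-set methods have regret polynomial in the dimension (Agrawal and Devanur, 2016). Ma, Xia and Jiang (2023), hereafter MXJ, made this dependence logarithmic for sparse models. Their strongest guarantee, Theorem 8 of their extended version, is logarithmic in the horizon as well.

The difficulty in that theorem is a feedback loop. The estimates determine the dual prices, the prices determine the arms, and the arms determine both the next estimates and the remaining budget. MXJ control this loop with several tools:

- a VC bound for a class indexed by the estimated parameters;
- a chaining bound for the empirical dual;
- a stability lemma for the binding constraints;
- a second-moment recursion for the budgets;
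- a separate stopping-time analysis for the slack resources.

This paper gives a proof that uses none of them.

### 1.1. Main Results and Contributions

Our main result is Theorem 3, which proves Theorem 8 of MXJ under weaker assumptions. Three observations shorten the proof.

First, by the margin condition, the estimated and true parameters select the same arm on all but a few samples. We therefore need concentration only at the true parameters, on a finite grid of prices.

Second, the optimality conditions of the resolved problem say directly that the next round consumes about the average remaining budget. This treats all resources together. We never consider the population optimum at a perturbed budget, and this is why non-degeneracy is not needed.

Third, consumption errors of order $1/\sqrt j$ in rounds $j\le t$ move the average remaining budget by only $O(1/\sqrt{T-t})$, because $\sum_{j<T}1/\sqrt{j(T-j)}\le\pi$. On one event of high probability, the whole loop then closes by induction.

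The estimation bound that we need is proved from scratch in Theorem 1. Theorem 2 uses it to recover the polynomial rates of MXJ and plays no part in the proof of Theorem 3.

### 1.2. Related Literature

The model, the algorithms and the form of the assumptions are those of MXJ. The martingale representation of the average remaining budget goes back to Jasin and Kumar (2012). Dual convergence under second-order growth, including the convexity argument that localizes the empirical minimizer, is due to work on online allocation (Li and Ye, 2022; Ma et al., 2025). Jiang et al. (2025) and Chen and Wang (2025) dispense with non-degeneracy when rewards are seen before acting. Under bandit feedback, Xu (2026) obtains polylogarithmic regret by resolving, for finitely many customer types and known consumptions.

Our use of margin and diversity conditions follows the analysis of greedy contextual bandits (Bastani et al., 2021; Ren and Zhou, 2023). The treatment of budget exhaustion in Theorem 2 is that of Agrawal and Devanur (2016). Wang et al. (2026) prove $T^{2/3}$ and $\sqrt T$ rates for sparse CBwK with corrupted feedback, using the LASSO.

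Hard thresholding with an enlarged support was analyzed by Jain et al. (2014) and Shen and Li (2017). Our Lemma 2 is an elementary variant of their inequalities. Yang and Sun (2026) study online hard thresholding for independent data.

## 2. Notations

The letter $C$ denotes a universal constant that may change between occurrences, and $f\lesssim g$ means $f\le Cg$. We write $[K]=\{1,\dots,K\}$. The history after round $t$ is $\mathcal H_t$. The restriction of a vector $z$ to an index set $\Omega$ is $z_\Omega$, and $\|\cdot\|_{\max}$ is the largest absolute entry of a matrix. The operator $H_s$ keeps the $s$ entries of largest magnitude and sets the others to zero. We put $\ell_0=\log(2mKd)$ and $\ell=\log(2mKdT)$, with $T\ge2$.

## 3. The Sparse CBwK Model

The covariates $x_1,\dots,x_T\in\mathbb R^d$ are i.i.d. copies of $x$, and $\Sigma=\mathbb E xx^\top$. Arm $a\in[K]$ has mean reward $r(a,x)=\mu_a^\top x$ and mean consumption $b(a,x)=W_ax\in\mathbb R^m$. The null arm $0$ earns and consumes nothing.

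After seeing $x_t$, the policy pulls $y_t$ and observes $r_t=r(y_t,x_t)+\xi_t$ and $b_t=b(y_t,x_t)+\omega_t$. Given $\mathcal H_{t-1}$, $x_t$ and $y_t$, each noise coordinate $\xi$ has mean zero and satisfies $\mathbb E\exp(\xi^2/\sigma^2)\le2$.

The initial budget is $T\rho_0$, where $\rho_0\in(0,1]^m$ has smallest entry $\rho_{\min}$. The run ends after round $\tau$, the first round in which a budget is exceeded. If there is no such round, $\tau=T$.

**Assumption 1.** We have $\|x\|_\infty\le D$, $|r(a,x)|\le R$ and $\|b(a,x)\|_\infty\le B$. Every $\mu_a$ and every row of $W_a$ is $s_0$-sparse. For the working sparsity $s$ of Section 4, $\phi_{\min}\le v^\top\Sigma v\le\phi$ for all $2s$-sparse unit vectors $v$, with $\phi_{\min}>0$.

Since $R,B,\sigma$ are upper bounds, we take them to be at least $1$. Let $S=\max\{R,B,\sigma\}$.

For prices $\lambda\ge0$, define the score $f_\lambda(a,x)=r(a,x)-\lambda^\top b(a,x)$. Let $a_\lambda(x)\in\{0,\dots,K\}$ be an arm of highest score, and let $\Gamma_\lambda(x)$ be its lead over the second best arm. Put
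$$\mathcal D(\lambda)=\mathbb E\max_af_\lambda(a,x)+\rho_0^\top\lambda,\qquad c(\lambda)=\mathbb E\,b(a_\lambda(x),x).$$

Let $\lambda^*$ minimize $\mathcal D$ over $\lambda\ge0$. The null arm is strictly feasible, so by duality the fluid benchmark is $V=T\mathcal D(\lambda^*)\in[0,RT]$. We bound
$$\operatorname{Regret}=V-\mathbb E\sum_{t\le\tau}r(y_t,x_t).$$
This dominates the regret against the offline optimum, because that optimum is at most $\sum_t\max_af_{\lambda^*}(a,x_t)+T\rho_0^\top\lambda^*$.

The algorithms take a parameter $Z\ge V/(T\rho_{\min})$. Since $V/T\ge\rho_0^\top\lambda^*$, we have $Z\ge\|\lambda^*\|_1$. We write $\bar Z=1+Z$ and $Q=R+BZ$.

We say that the *margin condition holds at $\lambda$* if $\mathbb P(\Gamma_\lambda(x)\le h)\le Mh$ for all $h>0$, where $M\ge1$. (MXJ require this for $h\le R$, which is equivalent after enlarging $M$.) Ties then have probability zero, so $\nabla\mathcal D(\lambda)=\rho_0-c(\lambda)$. In particular, if the condition holds at $\lambda^*$, then
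$$\langle\rho_0-c(\lambda^*),\lambda-\lambda^*\rangle\ge0\quad\text{for all }\lambda\ge0.\tag{1}$$

**Lemma 1.** *Let $\hat a(x)$ maximize a score that differs from $f_\lambda(\cdot,x)$ by at most $h$ on every arm. Then its loss $f_\lambda(a_\lambda(x),x)-f_\lambda(\hat a(x),x)$ is at most $2h$, and $\hat a(x)=a_\lambda(x)$ unless $\Gamma_\lambda(x)\le2h$. Hence, if the margin condition holds at $\lambda$,*
$$\mathbb P(\hat a(x)\ne a_\lambda(x))\le2Mh,\qquad\|\mathbb E\,b(\hat a(x),x)-c(\lambda)\|_\infty\le4BMh,\qquad\mathbb E[\text{loss}]\le4Mh^2.$$

This is immediate from the triangle inequality and the definitions.

## 4. Online Sparse Estimation

Fix an arm $a\in[K]$ and one of its $m+1$ responses, either the reward or one resource. Let $\theta$ be the coefficient vector and $Y_j$ the response observed in round $j$.

**Algorithm 1 (Online HT of MXJ).** Start from $\theta_0=0$ and set
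$$\theta_t=H_s\Big(\theta_{t-1}-\frac{2\beta}t\sum_{j\le t}w_jx_j(x_j^\top\theta_{t-1}-Y_j)\Big),\qquad\hat\theta_t=H_{s_0}(\theta_t).$$

The tuning is that of MXJ. Given a curvature parameter $0<\alpha\le\min\{\phi,D^2\}$, put
$$\kappa=\phi/\alpha,\qquad s=\lceil36\kappa^4s_0\rceil,\qquad\beta=\frac1{4\kappa\phi},\qquad\Theta=\frac{\kappa^2s_0D^2}\alpha\ge1.$$

Two kinds of weights occur.

- *Plain weights* are $w_j=\mathbf 1\{y_j=a\}$. We then put $n_t=t$.
- *Inverse propensity weights* divide this indicator by $\mathbb P(y_j=a\mid\mathcal H_{j-1},x_j)\ge\epsilon_j$, where $(\epsilon_j)$ is deterministic and nonincreasing. We then put $n_t=t\epsilon_t$.

In both cases $0\le w_j\le t/n_t$ for $j\le t$, and $\mathbb E[w_j\mid\mathcal H_{j-1},x_j]\le1$. Hence
$$\bar\Sigma_j:=\frac1j\sum_{k\le j}\mathbb E[w_kx_kx_k^\top\mid\mathcal H_{k-1}]\preceq\Sigma.$$
Let $\mathcal C_t$ be the event that $v^\top\bar\Sigma_jv\ge\frac34\alpha$ for every arm in $[K]$, every $j\le t$ and every $2s$-sparse unit vector $v$.

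Let $e_t=D\max\|\hat\theta_t-\theta\|_1$, where the maximum is over arms and responses. Write $\hat f_{t,\lambda}$ for the score computed from the estimates of round $t$. For $\|\lambda\|_1\le Z$ and any $\lambda'$,
$$|\hat f_{t,\lambda}(a,x)-f_{\lambda'}(a,x)|\le\bar Ze_t+B\|\lambda-\lambda'\|_1.\tag{2}$$

**Theorem 1.** *Under Assumption 1, let $u\ge\ell_0$ and $n_t\ge C_0\kappa^8\Theta^2u$, where $C_0$ is a large universal constant. With probability at least $1-e^{-u}$, the event $\mathcal C_t$ implies*
$$e_t\lesssim\Theta\big(\sigma\sqrt{u/n_t}+S/t\big).$$

Because $\mathcal C_t$ appears inside the probability statement, it can be verified later along the sample path.

**Corollary 1.** *Let $\Xi=\kappa^4\Theta S\sqrt{\ell_0}$. For every $t\ge1$, $\mathbb E[\min\{e_t,S\}^2\,\mathbf 1_{\mathcal C_t}]\lesssim\Xi^2/n_t$.*

## 5. Regret of the Primal–Dual Algorithm

Let $\tilde B=B^2+\sigma^2\log2m$ and $\delta\asymp\sqrt{\log(2m)/(T\tilde B)}$.

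**Algorithm 2 (primal–dual algorithm of MXJ, started at round 1).** Set $\eta_0=(1/m,\dots,1/m)$ and $\lambda_t=Z\eta_t$. In round $t$:

1. Draw $\nu_t\sim\operatorname{Ber}(K\epsilon_t)$. If $\nu_t=1$, pull a uniform arm of $[K]$. Otherwise maximize $\hat f_{t-1,\lambda_{t-1}}(a,x_t)$ over $a\in\{0,\dots,K\}$.
2. Put $g_t=(1-\nu_t)(b_t-\rho_0)$. Multiply each $\eta_{t-1,i}$ by $e^{\delta g_{t,i}}$. Obtain $\eta_t$ by dividing the result by its $\ell_1$ norm if that norm exceeds $1$.
3. Update Algorithm 1, with inverse propensity weights if $\epsilon_t>0$ and plain weights if $\epsilon_t\equiv0$.

**Theorem 2.** *Under Assumption 1, let $T\ge m$ and $\mathcal R=Z\sqrt{\tilde BT\log2m}$.*

*(i) For $\alpha=\phi_{\min}$ and $\epsilon_t=\min\{\epsilon_0t^{-1/3},1/K\}$ with $\epsilon_0=(\bar Z\Xi/(QK))^{2/3}$,*
$$\operatorname{Regret}\lesssim\mathcal R+(QK)^{1/3}(\bar Z\Xi T)^{2/3}.$$

*(ii) Take $\epsilon_t\equiv0$ and $\alpha=\gamma\zeta$. Suppose that $\mathbb P((v^\top x_t)^2\ge\gamma,\ y_t=a\mid\mathcal H_{t-1})\ge\zeta$ for all unit vectors $v$, all $a\in[K]$ and all $t\le\tau$. Then*
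$$\operatorname{Regret}\lesssim\mathcal R+\bar Z\Xi\sqrt T.$$

*(iii) Suppose that the margin condition holds at $\lambda^*$. For $\alpha=\phi_{\min}$ and $\epsilon_t=\min\{\epsilon_0t^{-1/2},1/K\}$ with $\epsilon_0=\bar Z\Xi\sqrt{M/(QK)}$,*
$$\operatorname{Regret}\lesssim\mathcal R+\bar Z\Xi\sqrt{MQKT}.$$

**Remark 1.** For bounded $\kappa$, we have $\Xi\asymp SD^2s_0\sqrt{\ell_0}/\alpha$. With $S$ in place of $\sigma$, part (i) gives Theorem 3 of MXJ without its burn-in condition. Parts (ii) and (iii) give the rates of their Theorems 4 and 5 when $Z=O(1)$. For growing $Z$ these two bounds are weaker than the printed ones: (ii) has a factor $\bar Z$ in its second term, and (iii) has $Q$ in place of $R$.

## 6. Logarithmic Regret by Resolving

**Algorithm 3 (resolving algorithm of MXJ).** In round $t$:

1. If $t\le T_0$, pull a uniform arm of $[K]$. Otherwise maximize $\hat f_{t-1,\hat\lambda_{t-1}}(a,x_t)$ over $a\in\{0,\dots,K\}$.
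2. Update Algorithm 1 with plain weights.
3. If $t<T$, set $\rho_t=(T\rho_0-\sum_{j\le t}b_j)/(T-t)$. Let $\hat\lambda_t$ minimize
$$\hat{\mathcal D}_t(\lambda)=\frac1t\sum_{j\le t}\max_a\hat f_{t,\lambda}(a,x_j)+\rho_t^\top\lambda\quad\text{over }\lambda\ge0,\ \|\lambda\|_1\le Z.$$

**Assumption 2.** There are $\gamma,\zeta,\delta_\lambda>0$ and $\mathcal L\in(0,1]$ such that the following hold for all $\lambda\ge0$ with $\|\lambda-\lambda^*\|_1\le\delta_\lambda$.

(a) *Diversity.* $\mathbb P((v^\top x)^2\ge\gamma,\ a_{\lambda^*}(x)=a)\ge\zeta$ for all unit vectors $v$ and all $a\in[K]$.

(b) *Margin.* The margin condition holds at $\lambda$.

(c) *Growth.* $\langle c(\lambda^*)-c(\lambda),\lambda-\lambda^*\rangle\ge\mathcal L\|\lambda-\lambda^*\|_1^2$.

These are Assumptions 4 and 5.1 of MXJ at the single budget $\rho_0$. MXJ impose them on a neighborhood of $\rho_0$ and add non-degeneracy (their Assumption 5.2).

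Take $\alpha=\gamma\zeta$ and $I=\{i:\lambda_i^*>0\}$. For a large universal constant $C_1$, define
$$\delta_*=\min\Big\{\delta_\lambda,\ \rho_{\min},\ \min_{i\in I}\lambda_i^*,\ \frac{\zeta^2}{16MB}\Big\},\qquad A^2=C_1B^2\big(M^2\bar Z^2\Theta^2\sigma^2\ell+m\log T\big).$$

**Theorem 3.** *Under Assumptions 1 and 2, let $T_0\ge C_2\max\{A^2/(\mathcal L\delta_*)^2,\ \kappa^8\Theta^2\ell,\ R^2\}$, where $C_2$ is a large universal constant. Then Algorithm 3 satisfies*
$$\operatorname{Regret}\lesssim\frac{MB^4}{\mathcal L^2}\Big(\frac{\kappa^4M^2\bar Z^2\sigma^2D^4s_0^2\,\ell}{\gamma^2\zeta^2}+m\log T\Big)\log T+\frac{B(R+Z)}{\mathcal L\delta_*}\,T_0.$$
*With the smallest admissible $T_0$, the regret is $O\big((s_0^2\log(mKdT)+m\log T)\log T\big)$, and in particular $O(s_0^2m^2\log(mKdT)\log T)$.*

**Remark 2 (Comparison of constants).** Theorem 8 of MXJ displays the bound
$$\frac{B^6\tilde BM^4D^4Z^2\sigma^2s_0^2m^2\log(mKdT)\log T}{\mathcal L^2\delta_\rho'^4\gamma^2\zeta^2},$$
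where $\delta'_\rho\le1$ is a stability radius. The last line of their proof carries a further factor $\kappa^4$. The display must be read with a normalization such as ours, since it vanishes at $\sigma=0$. With that factor and $Z\ge1$, it dominates our first term.

Our second term has one logarithm fewer and pays for the initial phase. MXJ incur such a term too and absorb it in their statement. Their statement leaves $T_0$ open. Their proof takes it of order $s_0^4\ell$, while ours is of order $s_0^2\ell+m\log T$.

## 7. Discussion

Assumption 2 is used only near one price vector. Diversity keeps the estimates accurate, growth keeps the resolved price near $\lambda^*$, and the margin makes each round's loss quadratic in these errors. The term $m\log T$ comes from the price grid alone. As in MXJ, the $O(\cdot)$ notation treats the regularity parameters as constants, although $\gamma,\zeta$ may depend on $K$ and $\mathcal L$ may depend on $m$.

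We have not reproved the untruncated expectation bound in Theorem 1 of MXJ, which our arguments do not need. Nor have we reproved their results for bandits without knapsacks.

# Supplement

## 8. Proofs of Main Results

We use two standard inequalities for an adapted sequence $X_1,\dots,X_t$. Put $N_j=\sum_{k\le j}(X_k-\mathbb E[X_k\mid\mathcal H_{k-1}])$. Each bound holds with probability at least $1-2e^{-z}$.

- **Azuma–Hoeffding.** If $\mathbb E[\exp(X_j^2/a_j^2)\mid\mathcal H_{j-1}]\le2$ for constants $a_j$, then $|N_t|\lesssim(z\sum_ja_j^2)^{1/2}$.
- **Bernstein.** If $\mathbb E[|X_j|^k\mid\mathcal H_{j-1}]\le\frac{k!}2vb^{k-2}$ for all $k\ge2$, then $\max_{j\le t}|N_j|\le\sqrt{2tvz}+bz$.

They follow from the moment generating function bounds of Boucheron et al. (2013, Section 2.3 and Theorem 2.10), applied conditionally, and Doob's maximal inequality.

### 8.1. Proof of Theorem 1

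**Lemma 2.** *Let $\theta$ be $s_0$-sparse and $s\ge s_0$. If $\Omega$ contains $\operatorname{supp}\theta$ and the set $U$ of indices kept by $H_s(z)$, then*
$$\|H_s(z)-\theta\|_2\le(1+\sqrt{s_0/s})\,\|(z-\theta)_\Omega\|_2.$$

*Proof.* Let $J=\operatorname{supp}\theta\setminus U$ and $k=|J|$. Then $H_s(z)-\theta=(z-\theta)_{U\cup J}-z_J$, so we may assume $k\ge1$. The set $U\setminus\operatorname{supp}\theta$ has at least $s-s_0+k$ elements. On it, $z-\theta=z$, and each entry is at least as large in magnitude as every entry of $z_J$. Hence
$$\|z_J\|_2^2\le\frac k{s-s_0+k}\|(z-\theta)_\Omega\|_2^2\le\frac{s_0}s\|(z-\theta)_\Omega\|_2^2.\qquad\square$$

**Concentration.** Let $\hat\Sigma_j=\frac1j\sum_{k\le j}w_kx_kx_k^\top$ and $G_j=\frac1j\sum_{k\le j}w_kx_k(Y_k-x_k^\top\theta)$. Divide the entries of their summands by $D^2$ and $\sigma D$ respectively. The resulting variables have conditional $p$-th absolute moments at most $p!\,(t/n_t)^{p-1}$ for $p\ge2$.

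Apply Bernstein's inequality with $v=2t/n_t$, $b=t/n_t$ and $z=4u$ to these sequences, of which there are at most $3mKd^2$. Put $\varepsilon=8\sqrt{u/n_t}$. With probability at least $1-e^{-u}$, for all arms, all responses and all $j\le t$,
$$\|\hat\Sigma_j-\bar\Sigma_j\|_{\max}\le D^2\varepsilon\,t/j,\qquad\|G_j\|_\infty\le\sigma D\varepsilon\,t/j.\tag{3}$$
From now on, assume (3) and $\mathcal C_t$.

**One step.** Put $v=\theta_{j-1}-\theta$, which is $2s$-sparse. The vector $z$ thresholded in round $j$ satisfies
$$z-\theta=(v-2\beta\bar\Sigma_jv)-2\beta(\hat\Sigma_j-\bar\Sigma_j)v+2\beta G_j.$$
Let $\Omega$ consist of the kept indices and the supports of $\theta$ and $\theta_{j-1}$, so that $|\Omega|\le3s$. Splitting $\Omega$ into two parts of size at most $2s$ shows that the $\Omega\times\Omega$ block of $\bar\Sigma_j$ has norm at most $2\phi$. Since $2\beta\phi\le\frac12$,
$$\|(v-2\beta\bar\Sigma_jv)_\Omega\|_2^2\le\|v\|_2^2-4\beta(1-2\beta\phi)\,v^\top\bar\Sigma_jv\le\Big(1-\frac3{8\kappa^2}\Big)\|v\|_2^2.$$

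Let $q=1/(48\kappa^2)$, and note that $(1+\frac1{6\kappa^2})(1-\frac3{16\kappa^2})\le1-q$. Lemma 2 and (3) give
$$\|\theta_j-\theta\|_2\le\big(1-q+7\beta sD^2\varepsilon\,t/j\big)\|\theta_{j-1}-\theta\|_2+5\beta\sqrt s\,\sigma D\varepsilon\,t/j.\tag{4}$$

**Unrolling.** We have $\beta sD^2\le10\Theta$, so the lower bound on $n_t$ gives $14\beta sD^2\varepsilon\le q^2/16$. For $y\ge0$,
$$1-q+y\le(1-q)(1+2y)\le\exp(-q+\sqrt{2y}).$$
The factor in (4) is therefore at most $\exp(-q+\frac q4\sqrt{t/j})$.

Early factors may exceed $1$. However, $\sum_{j=k+1}^t\sqrt{t/j}\le2(t-k)$, so the product of the factors over $k<j\le t$ is at most $e^{-q(t-k)/2}$. Thus
$$\|\theta_t-\theta\|_2\le e^{-qt/2}\|\theta\|_2+5\beta\sqrt s\,\sigma D\varepsilon\sum_{k\le t}e^{-q(t-k)/2}\,\frac tk.$$

Since $t\ge n_t\ge C_0\kappa^{12}\log2$, we have $t^2e^{-qt/4}\le1$. The terms with $k\le t/2$ thus sum to at most $1$, and the others sum to at most $C/q$. Now use $\beta/q=12/\alpha$, and Lemma 2 with $s=s_0$:
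$$\|\hat\theta_t-\theta\|_2\le2\|\theta_t-\theta\|_2\lesssim\frac{\|\theta\|_2}t+\frac{\kappa^2\sigma D}\alpha\sqrt{\frac{s_0u}{n_t}}.$$
Finally, $\hat\theta_t-\theta$ is $2s_0$-sparse, and $\frac34\alpha\|\theta\|_2^2\le\theta^\top\Sigma\theta\le S^2$. Multiplying by $D\sqrt{2s_0}$ proves the theorem. $\square$

### 8.2. Proof of Corollary 1

For every $u\ge\ell_0$,
$$\mathbb P\big(\mathcal C_t,\ \min\{e_t,S\}>C\kappa^4\Theta S\sqrt{u/n_t}\big)\le e^{-u}.$$
If $n_t\ge C_0\kappa^8\Theta^2u$, this follows from Theorem 1. Otherwise the threshold exceeds $S$ and the event is empty. Integrating the tail gives the claim. $\square$

### 8.3. Proof of Theorem 2

**The dual update.** We use the potential argument for Hedge (Freund and Schapire, 1997). Fix $\eta\ge0$ with $\|\eta\|_1\le1$, and let $\Phi_t=\sum_i(\eta_{t,i}-\eta_i\log\eta_{t,i})\ge0$. Then $\Phi_0\le1+\log m$.

The multiplicative step changes $\Phi$ by $\sum_i\eta_{t-1,i}(e^{\delta g_{t,i}}-1)-\delta\langle\eta,g_t\rangle$. Division by $N>1$ changes it by $1-N+\|\eta\|_1\log N\le0$. Therefore, on every path,
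$$\delta\sum_{t\le\tau}\langle\eta-\eta_{t-1},g_t\rangle\le1+\log m+\sum_{t\le\tau}\sum_i\eta_{t-1,i}\big(e^{\delta g_{t,i}}-1-\delta g_{t,i}\big).$$
The last bracket has conditional mean $\lesssim\delta^2\tilde B$, because $g_{t,i}$ is sub-Gaussian and $\delta^2\tilde B\lesssim1$. So for every random $\lambda\ge0$ with $\|\lambda\|_1\le Z$,
$$\mathbb E\sum_{t\le\tau}\langle\lambda-\lambda_{t-1},g_t\rangle\lesssim\mathcal R.\tag{5}$$

**A greedy round.** Condition on $\mathcal H_{t-1}$ and $\nu_t=0$. Write $\lambda=\lambda_{t-1}$, $\bar b=\mathbb E\,b_t$ and $h_t=\bar Z\min\{e_{t-1},S\}$. By (2), Lemma 1 and $|f_\lambda|\le\bar ZS$, the arm $y_t$ loses at most $2h_t$ in $f_\lambda$. Since $V/T\le\mathcal D(\lambda)$,
$$V/T-\mathbb E\,r(y_t,x_t)\le\langle\lambda,\rho_0-\bar b\rangle+2h_t.\tag{6}$$

Under the margin condition we can do better. Let $a^*=a_{\lambda^*}(x_t)$, and let $\Delta$ be the loss of $y_t$ in $f_{\lambda^*}$. Then
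$$\Delta-\langle\lambda-\lambda^*,b(a^*,x_t)-b(y_t,x_t)\rangle\le2h_t\mathbf 1\{y_t\ne a^*\}\le\frac\Delta2+2h_t\mathbf 1\{\Gamma_{\lambda^*}(x_t)\le4h_t\}.$$
Taking expectations and using (1) gives $\mathbb E\Delta\le2\langle\lambda-\lambda^*,\rho_0-\bar b\rangle+16Mh_t^2$. Hence
$$V/T-\mathbb E\,r(y_t,x_t)=\mathbb E\Delta+\langle\lambda^*,\rho_0-\bar b\rangle\le\langle2\lambda-\lambda^*,\rho_0-\bar b\rangle+16Mh_t^2.\tag{7}$$

**Summation.** If the run exceeds the budget of a resource $i$, let $\lambda^\circ$ be $Z$ times the $i$-th unit vector. Otherwise let $\lambda^\circ=0$. In either case $\sum_{t\le\tau}\langle\lambda^\circ,b_t-\rho_0\rangle\ge(T-\tau)V/T$, so
$$\operatorname{Regret}\le\mathbb E\sum_{t\le\tau}\big(V/T-r(y_t,x_t)+\langle\lambda^\circ,b_t-\rho_0\rangle\big).$$

The exploration rounds contribute at most $2QK\sum_t\epsilon_t+Z\,\mathbb E\|\sum_{t\le\tau}\nu_t\omega_t\|_\infty$. The last term is $\lesssim\mathcal R$ by Azuma–Hoeffding and a union bound over resources. For the greedy rounds, combine (6) with (5) at $\lambda^\circ$. In case (iii), combine (7) with (5) at $(\lambda^\circ+\lambda^*)/2$ instead.

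The event $\mathcal C_{t-1}$ holds whenever $t\le\tau$. Indeed, $\bar\Sigma_j=\Sigma$ in cases (i) and (iii), and $\bar\Sigma_j\succeq\gamma\zeta\,\mathrm{Id}$ in case (ii). Since $n_{t-1}\ge n_t/2$ for $t\ge2$, and $h_1\le\bar ZS$, Corollary 1 gives $\mathbb E[h_t^2\mathbf 1\{t\le\tau\}]\lesssim\bar Z^2\Xi^2/n_t$. Thus
$$\operatorname{Regret}\lesssim\mathcal R+QK\sum_{t\le T}\epsilon_t+\sum_{t\le T:\,K\epsilon_t<1}\begin{cases}\bar Z\Xi/\sqrt{n_t}&\text{in (i) and (ii)},\\ M\bar Z^2\Xi^2/n_t&\text{in (iii)}.\end{cases}$$
In the last sum, $n_t$ equals $\epsilon_0t^{2/3}$, $t$ and $\epsilon_0t^{1/2}$ in the three cases. Summing gives the three bounds. $\square$

### 8.4. Proof of Theorem 3

The regret never exceeds $2RT$, so we may assume $T\ge12BT_0/(\mathcal L\delta_*)$. Note that $T_0\ge S^2$. For the analysis, let the algorithm continue after $\tau$. Put $n=T-T_0$, $\bar b_t=\mathbb E[b_t\mid\mathcal H_{t-1}]$ and
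$$\psi_t=\frac{6BT_0}T+\frac{11A}{\sqrt{T-t}},\qquad\chi_t=\frac{A/\sqrt t+\psi_t}{\mathcal L}.$$
The choice of $T_0$ ensures that
$$\psi_t<\delta_*\quad(0\le t\le n),\qquad\chi_t<\delta_*\quad(T_0\le t\le n).\tag{8}$$

Let $\Lambda=\{\lambda\ge0:\|\lambda-\lambda^*\|_1\le\delta_*\}$. We first check that the constraint $\|\lambda\|_1\le Z$ is slack on $\Lambda$. The best score is nonnegative, and it is at least $\Gamma_{\lambda^*}(x)$ when the best arm is not null. By Assumption 2(a,b), it therefore exceeds $\zeta/(2M)$ with probability at least $\zeta/2$. Hence
$$Z\ge\frac{\mathcal D(\lambda^*)}{\rho_{\min}}\ge\|\lambda^*\|_1+\frac{\zeta^2}{4M}>\|\lambda^*\|_1+\delta_*.$$

#### 8.4.1. The good event

Choose a $1/T$-net $\mathcal N\subset\Lambda$ in the $\ell_1$ norm. By the usual volume bound, we can take $|\mathcal N|\le(3T)^m$. Put $A_0=C\Theta\sigma\sqrt\ell\ge1$ and $h_t=2\bar ZA_0/\sqrt t$. Let $\mathcal E$ be the event that the following hold for all $1\le t<T$.

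**(E1)** If $t\ge T_0$ and $\mathcal C_t$ holds, then $e_t\le A_0/\sqrt t$.

**(E2)** $\big\|\sum_{j\le t}(\bar b_j-b_j)/(T-j)\big\|_\infty\le A/\sqrt{T-t}$.

**(E3)** For every $\lambda'\in\mathcal N$,
$$\Big\|\frac1t\sum_{j\le t}b(a_{\lambda'}(x_j),x_j)-c(\lambda')\Big\|_\infty\le CB\sqrt{\frac{m\log T}t},$$
$$\frac1t\,\#\{j\le t:\Gamma_{\lambda'}(x_j)\le2h_t\}\le2Mh_t+C\sqrt{\frac{m\log T}t}.$$

Statement (E1) is Theorem 1 with $u=3\ell$. Statement (E2) is Azuma–Hoeffding with $\sum_{j\le t}(T-j)^{-2}\le2/(T-t)$. Statement (E3) is the same inequality for bounded i.i.d. variables. Union bounds give $\mathbb P(\mathcal E^c)\le3T^{-2}$.

**Lemma 3.** *On $\mathcal E$, suppose that $e_t\le A_0/\sqrt t$. Then every subgradient $g$ of $\hat{\mathcal D}_t$ at any $\lambda\in\Lambda$ satisfies*
$$\|g-\rho_t+c(\lambda)\|_\infty\le A/\sqrt t.$$

*Proof.* We can write $\rho_t-g=\frac1t\sum_{j\le t}\hat b_j$, where $\hat b_j$ is a convex combination of the estimated consumptions of the arms maximizing $\hat f_{t,\lambda}(\cdot,x_j)$.

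Take $\lambda'\in\mathcal N$ within $1/T$ of $\lambda$. Since $T\ge B^2$, inequality (2) shows that both $\hat f_{t,\lambda}$ and $f_\lambda$ are within $h_t$ of $f_{\lambda'}$. By Lemma 1,
$$\|\hat b_j-b(a_{\lambda'}(x_j),x_j)\|_\infty\le e_t+2B\,\mathbf 1\{\Gamma_{\lambda'}(x_j)\le2h_t\},\qquad\|c(\lambda)-c(\lambda')\|_\infty\le4BMh_t.$$
Average over $j$ and apply (E3). The total error is at most $CB(M\bar ZA_0+\sqrt{m\log T})/\sqrt t$, which is at most $A/\sqrt t$ for large $C_1$. $\square$

#### 8.4.2. The induction

Let $z_j=3B$ for $j\le T_0$ and $z_j=3A/\sqrt j$ for $j>T_0$. Call round $j$ *good* if both of the following hold.

**(G1)** $\mathbb E[\mathbf 1\{y_j=a\}x_jx_j^\top\mid\mathcal H_{j-1}]\succeq\frac34\alpha\,\mathrm{Id}$ for all $a\in[K]$.

**(G2)** $(\rho_{j-1}-\bar b_j)_i\ge-z_j$ for all $i$, and $(\rho_{j-1}-\bar b_j)_i\le z_j$ for $i\in I$.

We show that on $\mathcal E$ all rounds up to $n$ are good. Suppose that rounds $1,\dots,t$ are good, where $0\le t\le n$.

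**Step 1: the budgets.** The definition of $\rho_t$ gives $\rho_j-\rho_{j-1}=(\rho_{j-1}-b_j)/(T-j)$. Hence
$$\rho_t-\rho_0=\sum_{j\le t}\frac{\rho_{j-1}-\bar b_j}{T-j}+\sum_{j\le t}\frac{\bar b_j-b_j}{T-j}.$$
Moreover,
$$\sum_{j\le t}\frac{z_j}{T-j}\le\frac{6BT_0}T+\frac{3A}{\sqrt{T-t}}\sum_{j<T}\frac1{\sqrt{j(T-j)}}\le\frac{6BT_0}T+\frac{3\pi A}{\sqrt{T-t}},$$
where the last sum is at most $\int_0^T(y(T-y))^{-1/2}dy=\pi$ by convexity. So (G2) and (E2) imply
$$(\rho_t-\rho_0)_i\ge-\psi_t\ \text{ for all }i,\qquad(\rho_t-\rho_0)_i\le\psi_t\ \text{ for }i\in I.\tag{9}$$
By (8), every entry of $\rho_t$ is positive, and the entries in $I$ are at most $2$.

If $t<T_0$, this already gives (G2) for round $t+1$, because $\|\bar b_{t+1}\|_\infty\le B$. The matrix in (G1) is then $\Sigma/K$, and summing Assumption 2(a) over the arms gives $\Sigma\succeq K\alpha\,\mathrm{Id}$. So round $t+1$ is good.

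From now on, let $T_0\le t<n$. By (G1), the event $\mathcal C_t$ holds. Thus $e_t\le A_0/\sqrt t$ by (E1), and Lemma 3 applies.

**Step 2: the price.** If $\hat\lambda_t\in\Lambda$, let $\lambda=\hat\lambda_t$. Otherwise let $\lambda$ be the point of the segment $[\lambda^*,\hat\lambda_t]$ at $\ell_1$ distance $\delta_*$ from $\lambda^*$. Put $v=\lambda-\lambda^*$.

Some subgradient $g$ of $\hat{\mathcal D}_t$ at $\lambda$ satisfies $\langle g,v\rangle\le0$. In the first case, this is the optimality condition for $\hat\lambda_t$. In the second, every subgradient satisfies $\langle g,\hat\lambda_t-\lambda\rangle\le\hat{\mathcal D}_t(\hat\lambda_t)-\hat{\mathcal D}_t(\lambda)\le0$, and $\hat\lambda_t-\lambda$ is a positive multiple of $v$.

By Assumption 2(c),
$$\mathcal L\|v\|_1^2\le\langle c(\lambda^*)-\rho_0,v\rangle+\langle\rho_0-\rho_t,v\rangle+\langle\rho_t-c(\lambda)-g,v\rangle+\langle g,v\rangle.$$
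The first term is nonpositive by (1), and the last is nonpositive by the choice of $g$. The second is at most $\psi_t\|v\|_1$ by (9), because $v_i\ge0$ for $i\notin I$. The third is at most $A\|v\|_1/\sqrt t$ by Lemma 3. Thus $\|v\|_1\le\chi_t<\delta_*$. This excludes the second case, and
$$\|\hat\lambda_t-\lambda^*\|_1\le\chi_t.\tag{10}$$

**Step 3: the consumption.** By (8) and (10), $\|\hat\lambda_t\|_1<Z$ and $\hat\lambda_{t,i}>0$ for $i\in I$. The optimality conditions therefore give a subgradient $g\ge0$ of $\hat{\mathcal D}_t$ at $\hat\lambda_t$ with $g_i=0$ for $i\in I$.

Given $\mathcal H_t$, apply Lemma 1 at $\hat\lambda_t\in\Lambda$ to the fresh covariate $x_{t+1}$. This gives $\|\bar b_{t+1}-c(\hat\lambda_t)\|_\infty\le4BM\bar Ze_t\le A/\sqrt t$. Together with Lemma 3,
$$\|\rho_t-\bar b_{t+1}-g\|_\infty\le2A/\sqrt t\le z_{t+1}.$$
This proves (G2) for round $t+1$.

**Step 4: the arm.** By (2) and (10), the score used in round $t+1$ is within $\bar Ze_t+B\chi_t\le2B\chi_t$ of $f_{\lambda^*}$. Let $\Delta_{t+1}$ be the loss of $y_{t+1}$ in $f_{\lambda^*}$. Lemma 1 and (8) give
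$$\mathbb P(y_{t+1}\ne a_{\lambda^*}(x_{t+1})\mid\mathcal H_t)\le4MB\chi_t\le\zeta/4,\qquad\mathbb E[\Delta_{t+1}\mid\mathcal H_t]\le16MB^2\chi_t^2.\tag{11}$$
By Assumption 2(a), for every unit vector $v$ and every $a\in[K]$, the event $\{(v^\top x_{t+1})^2\ge\gamma,\ y_{t+1}=a\}$ then has conditional probability at least $\frac34\zeta$. This proves (G1) and completes the induction.

#### 8.4.3. The regret

On $\mathcal E$, inequality (9) holds for all $t\le n$, so no budget is exceeded in the first $n$ rounds. For every $t$, with $\Delta_t$ the loss of $y_t$ in $f_{\lambda^*}$,
$$\mathbb E[V/T-r(y_t,x_t)]=\mathbb E\Delta_t+\mathbb E\langle\lambda^*,\rho_0-b_t\rangle.$$
Summing over $t\le n$ gives
$$\operatorname{Regret}\le\sum_{t\le n}\mathbb E\Delta_t+\mathbb EX+2RT_0+RT\,\mathbb P(\mathcal E^c),\qquad X=\Big\langle\lambda^*,\sum_{t\le n}(\rho_0-b_t)\Big\rangle.$$

We have $X=T_0\langle\lambda^*,\rho_n-\rho_0\rangle$, which is at most $ZT_0$ on $\mathcal E$ by (8) and (9). Also $\mathbb EX^2\lesssim(TZS)^2$, so $\mathbb E[X\mathbf 1_{\mathcal E^c}]\lesssim ZS\le ZT_0$ by Cauchy–Schwarz.

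Finally, $0\le\Delta_t\le2Q$ always, and (11) holds on $\mathcal E$. Therefore
$$\sum_{t\le n}\mathbb E\Delta_t\lesssim QT_0+MB^2\sum_{t=T_0}^{n-1}\chi_t^2\lesssim QT_0+\frac{MB^2}{\mathcal L^2}\Big(A^2\log T+\frac{B^2T_0^2}T\Big).$$
Since $T\ge12BT_0/(\mathcal L\delta_*)$ and $\delta_*\le1/(MB)$, we have $MB^4T_0^2/(\mathcal L^2T)\le BT_0/(\mathcal L\delta_*)$. Collecting terms,
$$\operatorname{Regret}\lesssim\frac{MB^2A^2}{\mathcal L^2}\log T+\frac{B(R+Z)}{\mathcal L\delta_*}\,T_0.$$
Substituting the definitions of $A$ and $\Theta$ proves the theorem. $\square$
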